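# Strong Lottery Ticket Hypothesis after ε-Bounded Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong, Liao and Kyrillidis (2023) model pre-training as a perturbation that moves each weight of a random network by at most $\varepsilon$. They ask whether the perturbation found by projected SGD is a good one for pruning, and hypothesize that it is. We study this question for training run to convergence. Our main theorem says that *the trained network can be coupled with an untrained random network so that the two are exactly equal in all but an $\varepsilon^{\Omega(1)}$ fraction of their weights*. It covers every convex loss, every polynomial loss of fixed degree, and the squared loss of a fixed-depth ReLU network with all layers trained on a sample of proportional size.

Two consequences follow. First, the hypothesis fails by an exponential margin. To represent a target exactly, training followed by optimal pruning needs over-parameterization polynomial in $1/\varepsilon$, whereas pruning followed by training needs only a polylogarithmic amount. Second, the strong Lottery Ticket Hypothesis holds for the trained networks themselves, at the width known for random ones.

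## 1 Introduction

The Lottery Ticket Hypothesis (LTH) of Frankle and Carbin (2019) concerns subnetworks found by pruning a network after it has been trained. Most of its theory concerns the *strong* LTH (Zhou et al., 2019; Ramanujan et al., 2020), in which the pruned network is untrained. There, a random ReLU network of width $O(d\log(dL/\eta))$ contains an $\eta$-approximation of every norm-bounded target of width $d$ and depth $L$ (Pensia et al., 2020). The proof needs independent weights, and training destroys independence.

Xiong et al. (2023) connect the two settings by letting every weight move by at most $\varepsilon$ before pruning. They show that a perturbation chosen jointly with the mask lowers their bound on the width. Pre-training, however, chooses its perturbation by minimizing the loss of the dense network. They hypothesize from experiments that this choice is also good, and leave its analysis open. This is the question we study.

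> *What does training within distance $\varepsilon$ of a random initialization do to the subnetworks that pruning can extract? Does it create the tickets that the best perturbation would, and does it preserve those that were already there?*

We answer both parts by describing the law of the trained weights. Our contributions are as follows.

- **A trained network is a sparse edit of a random one.** All but a small fraction of its weights coincide with those of a suitably coupled uniformly random network (Theorem 2). The loss need not be convex, and the stationary point may be chosen adversarially.
- **Training does not find the good perturbation.** A trained ReLU network of fixed depth $D$ needs $\Omega(d^2\min\{\log(1/\eta),\varepsilon^{-1/(D+1)}\})$ weights to contain an $\eta$-approximation of a typical $d\times d$ linear map (Theorem 3). This holds for every training set of size $O(d)$. The best perturbation is exact with $O(d^2\log^2(d/\varepsilon))$ weights.
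- **Training preserves the strong LTH.** For small $\varepsilon$, every trained network of depth $2L+1$ and width at least $Cd\log(dL/\eta)$ contains an $\eta$-approximation of every target (Theorem 4).
- **Sharp rates for subset sum.** In the model that Xiong et al. propose for future analysis, gradient methods need $\Theta(\min\{\log(1/\eta),\varepsilon^{-2}\})$ candidates. The descent property that they ask about is false (Section 4).

## 2 Related Works

**Lottery Ticket Hypothesis and pre-training.** Wolfe et al. (2021) bound the amount of pre-training needed for greedy neuron selection to fit a dataset with a two-layer network. Kumar, Luo and Sellke (2024) give information-theoretic barriers for masks that depend only weakly on the data. Our masks may depend arbitrarily on the target, and error is measured uniformly over inputs. Mallya et al. (2018) observed that masking a trained network can adapt it to new tasks. Theorem 4 is an existence result of this kind.

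**Strong Lottery Ticket Hypothesis.** Malach et al. (2020) proved the hypothesis with polynomial over-parameterization. Orseau et al. (2020) and Pensia et al. (2020) reduced this to a logarithmic factor, the latter using the subset sum theorem of Lueker (1998). Later work treats smaller depth (Burkholz, 2022), sparsity (Natale et al., 2024) and quantization (Kumar and Natale, 2026). All of these prune independently drawn weights. From Pensia et al. we borrow the reduction to subset sum and the use of linear targets for lower bounds.

**Techniques.** Bounding volumes by the area formula and Bézout's theorem is classical for tubes around varieties (Wongkew, 1993; see also Zhang and Kileel, 2023). Counting activation patterns layer by layer comes from VC theory (Bartlett et al., 2019). We apply these tools to the map that recovers the initialization from a stationary point.

## 3 Notations and Setup

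**Notation.** We write $\sigma(a)=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $d_H$ for Hamming distance. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on a parameter. A set is *$\xi$-dense* if every point of $[-2,2]$ is within $\xi$ of it. For $A\subseteq\mathbb R^N$ and $F\subseteq[N]$, let $A^F$ be the set of vectors that can be moved into $A$ by changing only coordinates in $F$.

**Setup.** The candidate is the ReLU network
$$g_\theta(\mathbf x)=\mathbf U^D\sigma(\mathbf U^{D-1}\cdots\sigma(\mathbf U^1\mathbf x)),\qquad D\ge2,$$
with input and output dimension $d$ and hidden width $n\ge d$. Its weight vector $\theta$ has $N=2nd+(D-2)n^2$ entries and is initialized at $\theta_0\sim\texttt{Unif}[-1,1]^N$. Throughout, $\varepsilon,\eta\in(0,1/2]$. We say that $\theta$ *contains an $\eta$-ticket for $f$* if
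$$\min_{\mathbf S\in\{0,1\}^N}\ \sup_{\|\mathbf x\|\le1}\|f(\mathbf x)-g_{\mathbf S\odot\theta}(\mathbf x)\|<\eta .$$

Any fixed subset of the weights may be frozen at initialization. The others are trained on
$$\mathcal L(\theta)+\tfrac\lambda2\|\theta-\theta_0\|^2\qquad\text{subject to}\quad\|\theta-\theta_0\|_\infty\le\varepsilon, \tag{1}$$
with a fixed $\lambda\ge0$. A **trained network** is any Clarke stationary point of (1) if $\lambda>0$, and any strict local minimizer if $\lambda=0$.

**Assumption 1.** The loss $\mathcal L$ is locally Lipschitz and is chosen independently of $\theta_0$. It may depend arbitrarily on the target. The loss and a number $\gamma$ satisfy one of the following.

(a) $\mathcal L$ is convex in the trainable weights, and $\gamma\ge6\varepsilon$.

(b) $\mathcal L$ is a polynomial of degree at most $q$, with $q\geq 1$, and $\gamma\ge6q\varepsilon$.

(c) $\mathcal L(\theta)=\sum_{s=1}^m\|g_\theta(\mathbf x_s)-\mathbf b_s\|^2$ for arbitrary inputs and labels, and, with $\kappa=1+mn/N$,
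$$\gamma\ge\min\Big\{50D^2\kappa\,\varepsilon^{1/(D+1)},\ \ 24D^2\varepsilon+\frac{2Dmn}{N}\Big\}.$$

**Remark 1.** *Problem (1) is the first stage of Algorithm 1 of Xiong et al., with an optional proximal term. Our bounds do not depend on $\lambda$, so this term can be arbitrarily small. It breaks ties, as any statement about all stationary points must: for the zero loss the whole box is stationary. Under the usual step size and noise conditions, the limit points of projected stochastic subgradient descent are stationary (Davis et al., 2020). Note that $\kappa\le1+m/d$, and that $\kappa\le1+m/n$ when $D\ge3$.*

## 4 Subset Sum with Gradient Perturbation

We begin with one target weight $z$ and independent candidates $x_1,\dots,x_n\sim\texttt{Unif}[-1,1]$. The error after a perturbation $\mathbf y\in[-\varepsilon,\varepsilon]^n$ and optimal pruning is
$$\operatorname{err}(\mathbf y)=\min_{S\subseteq[n]}\Big|\sum_{i\in S}(x_i+y_i)-z\Big|.$$
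Call $\mathbf y$ a *gradient perturbation* if it is a measurable function of $X=\sum_ix_i$ and of randomness independent of the candidates.

If a loss depends on the candidates only through their sum, then by induction every iterate of projected SGD is a gradient perturbation. This applies to each column of the model $\mathbf x\mapsto\mathbf 1^\top\mathbf U\mathbf x$ in the concluding problem of Xiong et al. It also applies to each block of their deep construction once its odd layers are masked.

**Theorem 1.** *Let $1/4\le|z|\le1/2$ and $\varepsilon,\eta\le1/8$. Every gradient perturbation satisfies*
$$\mathbb P(\operatorname{err}(\mathbf y)\le\eta)\le n2^n\eta+C\varepsilon\sqrt n .$$
*The least $n$ that allows error $\eta$ with probability $1/2$ is*

- *$\Theta(\min\{\log(1/\eta),\varepsilon^{-2}\})$ for gradient perturbations, a rate attained by projected gradient descent;*
- *$\Theta(\min\{\log(1/\eta),\log(1/\varepsilon)\})$ for the best perturbation.*

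*Sketch of proof.* Given $X$, the sum of a proper subset is still spread out, so the perturbation cannot steer it to $z$. Only the full sum can be steered, and it starts at distance about $\sqrt n$ from $z$. Details are in Appendix A.

Xiong et al. also ask whether each step of unconstrained gradient descent decreases the optimally pruned error.

**Proposition 1.** *Let $0<|z|\le1/2$, and run gradient descent on $(X+\sum_iy_i-z)^2$ from $\mathbf y_0=0$. With probability $1-O(1/n)$, for all sufficiently small step sizes, $\operatorname{err}(\mathbf y_t)$ increases at some step.*

**Remark 2.** *Training alone needs order $\varepsilon^{-2}$ candidates, and pruning alone needs order $\log(1/\eta)$. So in this model, training and then pruning is no better than the better of the two, up to a constant factor.*

## 5 Strong Lottery Ticket Hypothesis with Gradient Perturbation

A fully connected network has no statistic like $X$. The next lemma takes its place by transferring probability bounds from the initialization to all trained networks.

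**Lemma 1.** *Under Assumption 1, for every open $A\subseteq\mathbb R^N$ and every $k\ge0$,*
$$\mathbb P(\text{some trained network lies in }A)\le2e^{\gamma N}\Big(\max_{|F|\le k}\mathbb P(\theta_0\in A^F)+e^{-k}\Big).$$

*Sketch of proof.* The full proof is in Appendix B.

1. A stationary point $\theta$ and its subgradient $v$ determine the initialization, namely $\theta_0=\theta+\operatorname{clip}(v/\lambda)$.
2. We expand the Jacobian of this map over subsets $F$ of coordinates. The term for $F$ is of order $\varepsilon^{|F|}$ times the number of critical points of the loss in the variables $F$, after a linear tilt. The powers of $\lambda$ cancel.
3. We bound this number by monotonicity or Bézout's theorem. Points on ReLU kinks are counted using Lagrange multipliers.

Combining the lemma with concentration of measure gives our main result.

**Theorem 2.** *Suppose Assumption 1 holds.*

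*(i) Let $\mathcal G$ be a Borel set with $\mathbb P(\theta_0\in\mathcal G)>e^{-\gamma N}$. With probability at least $1-4e^{-\gamma N}$, every trained network $\theta$ satisfies $d_H(\theta,\mathcal G)\le4\sqrt\gamma\,N$.*

*(ii) Let $\theta$ be a trained network selected by any measurable, possibly randomized, rule. There is a coupling of $\theta$ with $\tilde\theta\sim\texttt{Unif}[-1,1]^N$ such that*
$$\mathbb P\big(\theta_i=\tilde\theta_i\text{ for all but at most }4\sqrt\gamma\,N\text{ indices }i\big)\ge1-4e^{-\gamma N}.$$

**Remark 3.** *The vector $\tilde\theta$ is not the initialization, and training may move every weight. For example, a single weight pushed to $\theta_0+\varepsilon$ can be coupled to equal a uniform one with probability $1-\varepsilon/2$. General $\varepsilon$-perturbations do not have this property: weights rounded to $\varepsilon\mathbb Z$ almost surely agree with $\tilde\theta$ nowhere. A periodic loss performs such rounding, so some assumption on $\mathcal L$ is necessary.*

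We now ask whether training creates tickets. Consider the targets $\mathbf x\mapsto\mathbf W\mathbf x$ with $\mathbf W=\mathbf Z/(8\sqrt d)$ and $\mathbf Z\sim\texttt{Unif}[-1,1]^{d\times d}$. They satisfy $\|\mathbf W\|_{\max}\le1/2$, and a standard net argument gives $\|\mathbf W\|\le1$ with probability at least $1-e^{-3d}$.

**Theorem 3.** *Suppose that*
$$\frac N{d^2}\le\min\Big\{\frac1{4\gamma},\ \frac{c\log(1/\eta)}{\log(2D)}\Big\}.$$
*There is a set of targets $\mathbf W$ of probability at least $1-e^{-d^2/8}$ with the following property. For each target in the set and each loss satisfying Assumption 1 with this $\gamma$, the probability that some trained network contains an $\eta$-ticket for that target is at most $4e^{-d^2/8}$.*

*Sketch of proof.* A ticket imposes $d^2$ constraints. Even if $d^2/2$ weights may be set freely, a random network meets them with probability at most $(CD)^N\eta^{d^2/2}$. Lemma 1 transfers this bound to trained networks. Details are in Appendix C.

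For comparison, we record two upper bounds. They adapt the constructions of Pensia et al. and Malach et al., respectively.

**Proposition 2.** *Let $\|\mathbf W\|_{\max}\le1/2$ and $0<\delta\le1/2$. Each statement below holds with probability at least $1-\delta$.*

*(i) If $n\ge C_Dd\log(d/(\varepsilon\delta))$, then some mask and some $\varepsilon$-perturbation of the last layer compute $\mathbf W\mathbf x$ exactly.*

*(ii) If $D=2$ and $n\ge Cd\log(d/\delta)/\varepsilon$, then training the last layer on a suitable convex quadratic loss gives a network that can be pruned to $\mathbf W\mathbf x$ exactly.*

**Remark 4.** *Once the mask in (i) is applied, the squared loss on the $2d$ inputs $\pm\mathbf e_j$ is convex in the last layer, and projected gradient descent converges to an exact representation. The order of pruning and training therefore matters. For exact representation with $D=2$, the bounds are as follows.*

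| Procedure | Over-parameterization $n/d$ |
|---|---|
| Prune, then train | $O(\log(d/\varepsilon))$ |
| Train on the best convex loss, then prune | $\Omega(1/\varepsilon)$ and $O(\log d/\varepsilon)$ |
| Train both layers on any $O(d)$ samples, then prune | $\Omega(\varepsilon^{-1/3})$ |

*For any fixed depth, $m=O(d)$ and $\varepsilon=d^{-a}$ with $a>0$, training first needs $d^{2+\Omega(1)}$ weights. Pruning first needs $O(d^2\log^2d)$.*

Finally, we show that training does not destroy tickets. Let $\mathcal F$ be the class of networks $f(\mathbf x)=\mathbf W^L\sigma(\cdots\sigma(\mathbf W^1\mathbf x))$ with $\mathbf W^\ell\in\mathbb R^{d\times d}$, $\|\mathbf W^\ell\|\le1$ and $\|\mathbf W^\ell\|_{\max}\le1/2$.

**Theorem 4.** *Let $D=2L+1$ and $n\ge Cd\log(dL/\eta)$, and suppose Assumption 1 holds with $\gamma\le c/L^2$. With probability at least $1-e^{-cn}-4e^{-cn^2/L}$, every trained network contains an $\eta$-ticket for every $f\in\mathcal F$.*

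*Sketch of proof.* We show that a random layer still solves the required subset sum problems after an adversary edits a constant fraction of it and chooses the preceding layer, subject to mild sign and size conditions. Theorem 2 shows that training does no more than this. Details are in Appendix D.

**Remark 5.** *With all layers trained on $m$ samples, the hypothesis on $\gamma$ holds once $\varepsilon\le c/L^4$ and $n\ge CL^2m$. The target need not be related to the training task. Closeness to the initialization is not enough for Theorem 4. After rounding to $\varepsilon\mathbb Z$, every subnetwork maps $\mathbf e_1$ into $\varepsilon^D\mathbb Z^d$, so some targets have error at least $\varepsilon^D/2$ at every width.*

## 6 Concluding Remarks

For small $\varepsilon$, the strong LTH's width guarantee and its counting lower bound both survive training. To obtain the large savings that an $\varepsilon$-perturbation allows, training has to see the mask. This gives one reason to retrain after pruning.

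Our results do not rule out constant-factor gains, or gains that come from the dense network fitting the data. They are therefore consistent with the MNIST experiments of Xiong et al., in which the best pruning level falls as $\varepsilon$ grows. Outside Section 4 we treat only converged training. Early stopping, the cross-entropy loss with all layers trained, and the sharp exponent of $\varepsilon$ for ReLU networks remain open.

## References

- G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- R. Burkholz. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.
- A. da Cunha et al. Revisiting the random subset sum problem. arXiv:2204.13929, 2022.
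- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- J. Frankle, M. Carbin. The lottery ticket hypothesis. *ICLR*, 2019.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- A. Kumar, E. Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.
- T. Kumar, K. Luo, M. Sellke. No free prune. arXiv:2402.01089, 2024.
- G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 1998.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis. *ICML*, 2020.
- A. Mallya, D. Davis, S. Lazebnik. Piggyback. *ECCV*, 2018.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
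- E. Natale et al. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754, 2024.
- L. Orseau, M. Hutter, O. Rivasplata. Logarithmic pruning is all you need. *NeurIPS*, 2020.
- A. Pensia et al. Optimal lottery tickets via SubsetSum. *NeurIPS*, 2020.
- V. Ramanujan et al. What's hidden in a randomly weighted neural network? *CVPR*, 2020.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- C. Wolfe et al. How much pre-training is enough to discover a good subnetwork? arXiv:2108.00259, 2021.
- R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.
- Z. Xiong, F. Liao, A. Kyrillidis. Strong lottery ticket hypothesis with ε-perturbation. *AISTATS*, 2023. arXiv:2210.16589.
- Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond. arXiv:2311.05116, 2023.
- H. Zhou, J. Lan, R. Liu, J. Yosinski. Deconstructing lottery tickets. *NeurIPS*, 2019.

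# Appendix

Besides Chernoff bounds and the area formula for Lipschitz maps, we use the following results.

**(T1)** (Lueker, 1998; da Cunha et al., 2022, Lemma 6.) Let $\xi\le1/2$ and $s\ge C\log(1/\xi)$. Except with probability $2e^{-cs}$, every point of $[-1/2,1/2]$ is within $\xi$ of a subset sum of $s$ independent $\texttt{Unif}[-1,1]$ variables.

**(T2)** (Warren's bound; Goldberg and Jerrum, 1995.) A family of $s\ge k$ polynomials of degree at most $q$ in $k$ real variables has at most $(8eqs/k)^k$ sign patterns in $\{-,0,+\}^s$.

**(T3)** (Bézout.) A system of $k$ polynomial equations of degree at most $q$ in $k$ variables has at most $q^k$ nonsingular solutions.

**(T4)** (Alberti and Ambrosio, 1999.) A monotone set-valued map on $\mathbb R^k$ has at most one value at almost every point.

**(T5)** (Marton, 1986.) Under a product measure on $N$ coordinates, sets at Hamming distance at least $t$ satisfy $\mathbb P(A)\mathbb P(A')\le e^{-t^2/N}$.

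**(T6)** (Strassen, 1965.) Let $R$ be a closed relation on $\mathbb R^N$, and let $\mu,\nu$ be probability measures with $\mu(K)\le\nu(R(K))+\beta$ for all compact $K$. Then some coupling of $\mu$ and $\nu$ gives $R$ probability at least $1-\beta$.

## A Proofs of Theorem 1 and Proposition 1

**Lemma 2.** *Let $0<b\le1$ and $\xi\le1/2$. Take $s$ independent variables, each uniform on an interval that contains $[-b,b]$ and lies in $[-2,2]$. The sums of their nonempty subsets are $\xi$-dense, except with probability $\xi^{-C_b}e^{-c_bs}$.*

*Proof.* Always select the first variable. It then suffices to approximate $[-4,4]$ with the others. Split these into $r=\lceil8/b\rceil$ groups of nearly equal size.

Each variable falls in $[-b,b]$ with probability at least $b/2$, and is then uniform there. By a Chernoff bound and (T1), each group approximates all of $[-b/2,b/2]$ within $\xi/r$, except with probability $C_be^{-c_bs}$, provided $s\ge C_b'\log(1/\xi)$. Adding over the groups covers $[-4,4]$. For smaller $s$ the claim is trivial once $C_b$ is large. ∎

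*Proof of Theorem 1.* Condition on the independent randomness. The empty set fails because $|z|>\eta$.

For a proper nonempty $S$, the sums over $S$ and its complement are independent, with densities $p_1,p_2\le1/2$. The set $S$ succeeds only if its unperturbed sum is within $\eta$ of $h(X)=z-\sum_{i\in S}y_i$. This has probability
$$\int_{-n}^n\int p_1(u)\,p_2(t-u)\,\mathbb I\{|u-h(t)|\le\eta\}\,du\,dt\le n\eta .$$
The full set succeeds only if $|X-z|\le n\varepsilon+\eta$. The density of $X$ is at most $\min\{1/2,C/\sqrt n\}$, so this has probability at most $C\varepsilon\sqrt n+\eta$. A union bound gives the stated inequality, and with it the lower bound on $n$.

With a small step size, projected gradient descent on $(X+\sum_iy_i-z)^2$ converges to $\mathbf y=s\mathbf 1$, where $s$ is $(z-X)/n$ clipped to $[-\varepsilon,\varepsilon]$. If no clipping occurs, the full set is exact. By Chebyshev's inequality this has probability at least $1/2$ when $n\ge C\varepsilon^{-2}$. If clipping occurs, then $s=\pm\varepsilon$. Lemma 2, applied to both $(x_i+\varepsilon)_i$ and $(x_i-\varepsilon)_i$, shows that $n\ge C\log(1/\eta)$ also suffices.

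The best perturbation succeeds whenever some nonempty subset sum is within $\eta+\varepsilon$ of $z$. By Lemma 2, $n\ge C\log(1/(\eta+\varepsilon))$ suffices. Conversely, a union bound shows that it succeeds with probability at most $2^n(\eta+n\varepsilon)$. ∎

*Proof of Proposition 1.* With step size $\alpha$, the iterates are $\mathbf y_t=r_ts\mathbf 1$, where $s=(z-X)/n$ and $r_t=1-(1-2\alpha n)^t$. With probability $1-O(1/n)$ we have $|s|\ge n^{-2}$ and, by Lemma 2, the nonempty subset sums are $n^{-2}/4$-dense.

Choose a nonempty $S$ whose sum is within $|s|/4$ of $z-s/2$. This set shows that the continuous function $r\mapsto\operatorname{err}(rs\mathbf 1)$ vanishes at some $r^*\in(0,3/4]$. Since $z,s\ne0$, the function has finitely many zeros, so it is positive at some $r'\in(r^*,1)$. For small $\alpha$, the sequence $r_t$ passes arbitrarily close to $r^*$ and later arbitrarily close to $r'$. The error must increase in between. ∎

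## B Proofs of Lemma 1 and Theorem 2

In B.1 and B.2 we condition on the frozen weights and regard $\mathcal L$ as a function of the $N'\le N$ trainable ones. For $F\subseteq[N']$, put $\pi_F(\theta,v)=(\theta_{F^c},v_F)\in\mathbb R^{N'}$.

### B.1 Counting critical points

Set $M_k=1$ in case (a) and $M_k=q^k$ in case (b). In case (c) take either of the sequences
$$M_k=\big[4D^2(8eD\kappa N/k)^D\big]^k\quad(M_0=1),\qquad\qquad M_k=4^{Dmn}(2D)^{2k}.$$
Each of these sequences is nondecreasing for $k\le N$.

**Lemma 3.** *There are finitely many locally Lipschitz maps $\varphi_\omega=(\theta_\omega,v_\omega)$, defined on smooth $N'$-dimensional manifolds, and Borel subsets $E_\omega$ of their domains, with two properties.*

1. *The sets $\varphi_\omega(E_\omega)$ cover the graph $\{(\theta,v):v\in\partial\mathcal L(\theta)\}$.*
2. *For each $F$ and almost every $p\in\mathbb R^{N'}$, there are at most $M_{|F|}$ pairs $(\omega,u)$ such that $u\in E_\omega$, $\pi_F\varphi_\omega(u)=p$, and $\pi_F\varphi_\omega$ has an invertible differential at $u$.*

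*Proof.* **Case (a).** The map $u\mapsto(\operatorname{prox}_{\mathcal L}u,\ u-\operatorname{prox}_{\mathcal L}u)$ is a Lipschitz bijection from $\mathbb R^{N'}$ onto the graph. Exchanging $\theta_F$ with $v_F$ preserves the inner products $\langle\theta-\theta',v-v'\rangle\ge0$. So the exchanged graph is monotone, and (T4) applies.

**Case (b).** Use $\theta\mapsto(\theta,\nabla\mathcal L(\theta))$ and apply (T3) in the variables $\theta_F$.

**Case (c): the cover.** Index by $a$ the $(D-1)mn$ hidden pre-activations on the sample, and let $\tau(\theta)$ be their vector of signs in $\{-,0,+\}$. Given a sign vector $\tau$, replace each ReLU by the identity where $\tau_a=+$ and by zero elsewhere. The pre-activations become polynomials $z_a^\tau$ of degree less than $D$. The loss becomes a polynomial $\mathcal L^\tau$ of degree at most $2D$.

We claim that, for $\tau=\tau(\theta)$,
$$\partial\mathcal L(\theta)\subseteq\nabla\mathcal L^\tau(\theta)+V,\qquad V=\operatorname{span}\{\nabla z_a^\tau(\theta):\tau_a=0\}. \tag{2}$$
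Near $\theta$, the loss is a continuous selection of those $\mathcal L^{\tau'}$ for which $\tau'$ agrees with $\tau$ on its nonzero entries. Hence $\partial\mathcal L(\theta)$ lies in the convex hull of their gradients.

By induction over layers, each pre-activation and activation has the same value at $\theta$ under $\tau'$ and $\tau$, and its two gradients differ by an element of $V$. Linear layers preserve this by the product rule, and so do gates with $\tau_a\ne0$. At a gate with $\tau_a=0$, both values are zero. Both gradients then lie in $\{0,\nabla z_a^{\tau'}(\theta)\}\subseteq V$. The chain rule for the squared loss now gives (2).

For each $\tau$ and each $I\subseteq\{a:\tau_a=0\}$, let $\Omega_{\tau,I}$ be the set of $(\theta,\mu)\in\mathbb R^{N'}\times\mathbb R^I$ such that the polynomials $z_a^\tau$, $a\in I$, vanish at $\theta$ and have linearly independent gradients there. This is a smooth manifold of dimension $N'$. Define
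$$\varphi_{\tau,I}(\theta,\mu)=\Big(\theta,\ \nabla\mathcal L^\tau(\theta)+\sum_{a\in I}\mu_a\nabla z_a^\tau(\theta)\Big),\qquad E_{\tau,I}=\{(\theta,\mu)\in\Omega_{\tau,I}:\tau(\theta)=\tau\}.$$
Choosing $I$ to index a basis of $V$ proves property 1.

**Case (c): the count.** Fix $p$ and a set $F$ of size $k$. If the differential of $\pi_F\varphi_{\tau,I}$ is invertible, then $\theta\mapsto\theta_{F^c}$ has rank $N'-k$ on a manifold of dimension $N'-|I|$. Thus $|I|\le k$. For $k=0$ this leaves at most one pair, so assume $k\ge1$.

The point $p$ fixes $\theta_{F^c}$. For given $(\tau,I)$, the points to be counted solve the square system
$$z_a^\tau=0\quad(a\in I),\qquad\Big(\nabla\mathcal L^\tau+\sum_{a\in I}\mu_a\nabla z_a^\tau\Big)_F=p_F$$
in the $k+|I|\le2k$ unknowns $(\theta_F,\mu)$. They are nonsingular solutions, since a kernel vector of the Jacobian would be a tangent vector annihilated by the differential. By (T3) there are at most $(2D)^{2k}$ of them.

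There are at most $4^{Dmn}$ pairs $(\tau,I)$, which gives the second choice of $M_k$. For the first choice, note that only sign vectors realized as $\theta_F$ varies can contribute. Given the signs in earlier layers, the pre-activations of a layer are $mn$ fixed polynomials in $\theta_F$. By (T2), each of the $D-1$ layers multiplies the number of sign vectors by at most $(8eD(1+mn/k))^k$. The number of sets $I$ with $|I|\le k$ is at most $(eD(1+mn/k))^k$. Since $1+mn/k\le\kappa N/k$, the product of these bounds is at most $M_k$. ∎

### B.2 Proof of Lemma 1

Suppose first that $\lambda>0$. Stationarity means that, for some $v\in\partial\mathcal L(\theta)$ and $y=\theta-\theta_0$, the number $v_i+\lambda y_i$ is zero when $|y_i|<\varepsilon$, nonpositive when $y_i=\varepsilon$, and nonnegative when $y_i=-\varepsilon$. Equivalently,
$$\theta_0=\theta+\operatorname{clip}(v/\lambda),$$
where each coordinate is clipped to $[-\varepsilon,\varepsilon]$.

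Let $A'$ be the slice of $A$ at the frozen weights, intersected with $[-1-\varepsilon,1+\varepsilon]^{N'}$. Put $\Phi_\omega=\theta_\omega+\operatorname{clip}(v_\omega/\lambda)$. The initializations in question lie in
$$\Theta=\bigcup_\omega\Phi_\omega\big(E_\omega\cap\theta_\omega^{-1}(A')\big).$$

Almost everywhere, row $i$ of the Jacobian $J\Phi_\omega$ equals $\nabla\theta_{\omega,i}+\lambda^{-1}\mathbb I\{|v_{\omega,i}|<\lambda\varepsilon\}\nabla v_{\omega,i}$. By multilinearity of the determinant,
$$|\det J\Phi_\omega|\le\sum_F\lambda^{-|F|}\,\mathbb I\{|v_{\omega,i}|<\lambda\varepsilon\ \ \forall i\in F\}\,|\det J(\pi_F\varphi_\omega)| .$$
Apply the area formula to $\Phi_\omega$, and then to each $\pi_F\varphi_\omega$. In the term for $F$, the image lies in $\operatorname{proj}_{F^c}A'\times(-\lambda\varepsilon,\lambda\varepsilon)^F$. Lemma 3 therefore gives
$$\operatorname{vol}\Theta\le\sum_FM_{|F|}\,(2\varepsilon)^{|F|}\operatorname{vol}(\operatorname{proj}_{F^c}A').$$

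Split each projection according to the set $F'\subseteq F^c$ of coordinates lying outside $[-1,1]$. The part indexed by $F'$ has volume at most
$$(2\varepsilon)^{|F'|}\,2^{N'-|F\cup F'|}\,\mathbb P(\theta_0\in A^{F\cup F'}).$$
Now divide by $2^{N'}$ and group the terms by $H=F\cup F'$. Each $H$ arises in $2^{|H|}$ ways. Averaging over the frozen weights, we obtain
$$\mathbb P(\text{some trained network lies in }A)\le\sum_{H\subseteq[N]}(2\varepsilon)^{|H|}M_{|H|}\,\mathbb P(\theta_0\in A^H). \tag{3}$$

Suppose that $M_j\le[\beta(eN/j)^r]^j$, and put $\alpha=(2\varepsilon\beta)^{1/(r+1)}$. Using $(ex/j)^j\le e^x$ with $x=e\alpha N$, we get
$$\binom Nj(2\varepsilon)^jM_j\le(e\alpha N/j)^{(r+1)j}\le e^{3(r+1)\alpha N-j}.$$

- In cases (a) and (b), take $r=0$ and $\beta=1$ or $\beta=q$.
- For the first sequence in (c), take $r=D$ and $\beta=4D^2(8D\kappa)^D$. Since $2\beta\le D(8D\kappa)^{D+1}$ and $D^{1/(D+1)}\le4/3$, we have $3(r+1)\alpha\le48D^2\kappa\varepsilon^{1/(D+1)}$.
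- For the second sequence in (c), take $r=0$ and $\beta=4D^2$, with an extra factor $4^{Dmn}\le e^{2Dmn}$.

Thus under Assumption 1, the sets of size $j$ have total coefficient at most $e^{\gamma N-j}$ in (3). Summing separately over $j\le k$ and $j>k$ proves the lemma for $\lambda>0$.

Now let $\lambda=0$, and let $\theta\in A$ be a strict local minimizer. Take a small closed ball around $\theta$, contained in $A$, on whose intersection with the box $\theta$ is the unique minimizer. Minimizers over this intersection of the objective with $\lambda=1/j$ converge to $\theta$. For all large $j$ they lie in the interior of the ball, so they are stationary points of (1) in $A$. Fatou's lemma completes the proof. ∎

### B.3 Proof of Theorem 2

(i) We may assume that $\gamma\le1$ and, by inner regularity, that $\mathcal G$ is compact. Then $A=\{\theta:d_H(\theta,\mathcal G)>4\sqrt\gamma N\}$ is open. If $|F|\le2\gamma N$, then $A^F$ is at Hamming distance at least $2\sqrt\gamma N$ from $\mathcal G$. By (T5), $\mathbb P(\theta_0\in A^F)\le e^{-3\gamma N}$. Lemma 1 with $k=2\gamma N$ bounds the failure probability by $4e^{-\gamma N}$.

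(ii) The relation $d_H\le4\sqrt\gamma N$ is closed. For every compact $K$,
$$\mathbb P(\theta_0\in K)\le\mathbb P\big(d_H(\theta,K)\le4\sqrt\gamma N\big)+4e^{-\gamma N}.$$
This is trivial if the left side is at most $e^{-\gamma N}$, and follows from (i) otherwise. Apply (T6). ∎

## C Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Write $P=d^2\le N$. Let $A_{\mathbf Z}$ be the open set of $\theta\in(-2,2)^N$ that contain an $\eta$-ticket for the target given by $\mathbf Z$. Divide $\mathbb R^{N+P}$ into half-open grid cubes of side $\eta$. We first show that
$$\mathcal T=\{(\theta,\mathbf Z):\mathbf Z\in[-1,1]^P,\ \theta\in A_{\mathbf Z}\}$$
meets at most $(KD/\eta)^N$ cubes, where $K$ is an absolute constant.

For a mask $\mathbf S$, let $\mathbf G(\theta)$ be the matrix with columns $8\sqrt d\,g_{\mathbf S\odot\theta}(\mathbf e_j)$. Let $\bar{\mathbf G}(\theta)$ be this matrix with its entries clipped to $[-1,1]$. Fix the mask and the on/off state of every unit on the inputs $\mathbf e_1,\dots,\mathbf e_d$. Since $(D-1)nd\le N$, there are at most $4^N$ choices. Given these choices, $\mathbf G$ is polynomial of degree at most $D$.

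The cube containing $(\theta,\bar{\mathbf G}(\theta))$ is determined by comparing the entries of $\theta$ and $\mathbf G(\theta)$ with the grid values in $[-2,2]$. These comparisons are the signs of at most $10N/\eta$ polynomials in $\theta$. By (T2), at most $(80eD/\eta)^N$ cubes occur.

If $\mathbf S$ is an $\eta$-ticket, then $\|\mathbf Z-\bar{\mathbf G}(\theta)\|_F\le8\eta\sqrt P$. So the integer indices of the cubes containing $\mathbf Z$ and $\bar{\mathbf G}(\theta)$ differ by at most $9P$ in $\ell_1$. There are at most $2^P\binom{10P}P\le(20e)^P$ such differences. Multiplying the three counts proves the claim.

Deleting a set $F$ of $\theta$-coordinates projects $\mathcal T$ onto a set of volume at most $(KD)^N\eta^{P-|F|}$. The pair $((\theta_0)_{F^c},\mathbf Z)$ has density at most one. Hence
$$Q(\mathbf Z)=\sum_{|F|\le P/2}\mathbb P_{\theta_0}(\theta_0\in A_{\mathbf Z}^F)\qquad\text{satisfies}\qquad\mathbb E\,Q\le(2KD)^N\eta^{P/2}.$$
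For small $c$, the hypothesis gives $\eta^{P/4}\le(2KD)^{-N}$. Therefore $\mathbb E\,Q\le(2KD)^{-N}\le e^{-P/2}$.

By Markov's inequality, $Q(\mathbf Z)\le e^{-3P/8}$ outside a set of probability $e^{-P/8}$. This set does not depend on the loss. For the remaining targets, Lemma 1 with $k=P/2$ and $\gamma N\le P/4$ gives the bound
$$2e^{P/4}\big(e^{-3P/8}+e^{-P/2}\big)\le4e^{-P/8}.\qquad∎$$

*Proof of Proposition 2.* In each hidden layer, form $2d$ disjoint groups of $t=\lfloor n/(2d)\rfloor$ units, indexed by $(j,\pm)$. A first-layer unit in group $(j,\pm)$ is *live* if its weight from $x_j$ lies in $\pm[1/2,1]$. A later unit is live if its weight from the first live unit of the same group in the previous layer lies in $[1/2,1]$. Prune all other edges into hidden units.

Except with probability $2dDe^{-t/32}$, every group has at least $t/8$ live units. A live unit $k$ in the last hidden layer computes $b_k\sigma(\pm x_j)$ with $b_k\in[2^{-D},1]$. Since $x_j=\sigma(x_j)-\sigma(-x_j)$, it suffices to give $\sigma(\pm x_j)$ the coefficient $\pm W_{ij}$ in output $i$.

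(i) Apply Lemma 2 with $\xi=2^{-D}\varepsilon$ to the numbers $b_kU^D_{ik}$, and take a union bound over the $2d^2$ triples $(i,j,\pm)$. For each triple, some nonempty subset has sum within $\xi$ of $\pm W_{ij}$. Moving one selected weight by at most $\xi/b_k\le\varepsilon$ makes the sum exact.

(ii) For $k$ in group $(j,\pm)$, put $V_{ik}=\pm W_{ij}/\max\{|U^1_{kj}|,1/2\}\in[-1,1]$. Put $V_{ik}=0$ for ungrouped $k$. Freeze $\mathbf U^1$, and take $\mathcal L=\|\mathbf U^2-\mathbf V\|_F^2$ and $\lambda=0$. Every weight that starts within $\varepsilon$ of $V_{ik}$ is trained to exactly $V_{ik}$. For fixed $i$, each unit is live and has this property with probability at least $\varepsilon/8$, independently. Except with probability $2d^2e^{-\varepsilon t/8}$, every triple has such a unit. Keep one such edge for each triple. ∎

## D Proof of Theorem 4

Call an $n\times2d$ matrix $\mathbf B$ *admissible* if its entries lie in $\{0\}\cup[1/2,2]$ and each column has at least $n/10$ nonzero entries.

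**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\xi\le1/2$, $n\ge Cd\log(d/\xi)$ and $\mathbf U\sim\texttt{Unif}[-1,1]^{n\times n}$. With probability at least $1-e^{-c_1n^2}$, the statement below holds for every admissible $\mathbf B$ and every $\mathbf U'$ with $d_H(\mathbf U,\mathbf U')\le c_1n^2$.*

*There is a set $R$ of at least $0.95n$ rows such that each $R'\subseteq R$ with $|R'|\le2d$ admits a map $\pi:[n]\to[2d]$ for which the subset sums of $(U'_{ik}B_{kj})_{k\in\pi^{-1}(j)}$ are $\xi$-dense, for all $i\in R'$ and $j\in[2d]$.*

*Proof.* Put $t=n/(2d)$, let $a>0$ be a small absolute constant, and let $\pi$ be uniformly random.

**One row.** Fix $\mathbf B$ and set $G_j=\{k:\pi(k)=j,\ B_{kj}\ne0\}$. For $\mathbf u\in[-1,1]^n$, call $(\mathbf u,\pi)$ *sturdy* if, for each $j$, the subset sums of $(u_kB_{kj})_{k\in G_j}$ remain $\xi/2$-dense after deleting any set of at most $at$ indices.

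Except with probability $e^{-t/80}$, the set $G_j$ has at least $s=\lceil t/20\rceil$ elements. Consider its first $s$ elements, and let $c'$ be the constant $c_{1/2}$ of Lemma 2. For small $a$, there are at most $e^{c's/4}$ possible deletions among them, and each leaves at least $s/2$ elements. So for uniform $\mathbf u$ and a large enough constant in the hypothesis on $n$,
$$\mathbb P_{\mathbf u,\pi}(\text{not sturdy})\le2d\Big(e^{-t/80}+(2/\xi)^{C_{1/2}}e^{-c's/4}\Big)\le\frac1{20d}.$$
Call $\mathbf u$ *good for $\mathbf B$* if $\mathbb P_\pi(\text{not sturdy})\le1/(10d)$. By Markov's inequality, the good vectors have probability at least $1/2$. By (T5), a uniform vector is at Hamming distance more than $an/4$ from them with probability at most $2e^{-a^2n/16}$. Call such a vector *far*.

**All rows and all $\mathbf B$.** The probability that more than $n/40$ rows of $\mathbf U$ are far is at most
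$$2^n\big(2e^{-a^2n/16}\big)^{n/40}\le e^{-2c_1n^2},$$
for a suitable constant $c_1\le a/160$. Restrict the nonzero entries of $\mathbf B$ to a grid of mesh $\xi/(2n)$ in $[1/2,2]$. For large $C$, this leaves at most $(5n/\xi)^{2dn}\le e^{c_1n^2}$ matrices. So with probability at least $1-e^{-c_1n^2}$, each admissible grid matrix has at most $n/40$ far rows. Assume this event.

**Choosing $\pi$.** Given $\mathbf U'$ and $\mathbf B$, round $\mathbf B$ to a grid matrix $\tilde{\mathbf B}$ with the same support. At most $4c_1n/a\le n/40$ rows of $\mathbf U'$ contain more than $an/4$ edits. Hence there is a set $R$ of at least $0.95n$ rows of $\mathbf U'$, each differing in at most $an/2$ places from some vector $\mathbf u^{(i)}$ that is good for $\tilde{\mathbf B}$.

For $i\in R$ and $j\in[2d]$, the probability that $\pi$ sends more than $at$ of those places to $j$ is at most $e^{-at/6}$. For large $C$,
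$$\frac{2d}{10d}+4d^2e^{-at/6}<1 .$$
So some $\pi$ makes $(\mathbf u^{(i)},\pi)$ sturdy for every $i\in R'$ and sends at most $at$ of the differing places of each such row to each $j$. Delete those places. The remaining subset sums are $\xi/2$-dense for $\tilde{\mathbf B}$, and replacing $\tilde{\mathbf B}$ by $\mathbf B$ changes each by at most $\xi/2$. ∎

*Proof of Theorem 4.* Put $\xi=\eta/(6dL)$ and $\gamma_0=(c_1/(4D))^2$. For small $c$, Assumption 1 holds with $\gamma_0$ in place of $\gamma$, and $\varepsilon\le1/4$.

**Even layers.** These $L$ layers are all $n\times n$. Let $\mathcal G$ be the event that each satisfies the event in the proof of Lemma 4. Its probability exceeds $1/2$, and $4\sqrt{\gamma_0}N\le c_1n^2$. By Theorem 2(i), except with probability $4e^{-\gamma_0N}\le4e^{-cn^2/L}$, every even layer of every trained network can serve as $\mathbf U'$ in Lemma 4. (If $e^{-\gamma_0N}\ge1/2$, this bound is trivial.)

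**Odd layers.** Consider the columns of $\mathbf U^1,\mathbf U^3,\dots,\mathbf U^{2L-1}$ and the rows of $\mathbf U^D$. By Hoeffding's inequality, except with probability $2Dne^{-n/800}\le e^{-cn}$, each of them initially has at least $n/10$ entries in $[3/4,1]$ and at least $n/10$ entries in $[-1,-3/4]$. After training, these entries keep their signs and have magnitudes in $[1/2,5/4]$. Call them *large*.

**The mask.** Fix a trained network and $f\in\mathcal F$. Stage $\ell$ uses layers $2\ell-1$ and $2\ell$. Let $\mathbf h\in\mathbb R^d$ be its input. For $\ell=1$ we have $\mathbf h=\mathbf x$, and the $2d$ *sources* are the numbers $\sigma(\pm x_j)$. For $\ell>1$, the sources are the nonnegative coordinates of $\mathbf h$, each listed twice, with the second copy unused.

If unit $k$ of layer $2\ell-1$ has a large edge of the appropriate sign, then keeping only that edge makes it compute a multiple $B_{kj}$ of source $j$. Otherwise set $B_{kj}=0$. The matrix $\mathbf B$ is admissible.

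Apply Lemma 4 to layer $2\ell$. Once $R'$ is chosen, assign unit $k$ to source $\pi(k)$, pruning it entirely if $B_{k\pi(k)}=0$. For any $\mathbf w$ with $\|\mathbf w\|_\infty\le1$, each row in $R'$ can then be masked so that its pre-activation is within $\xi\|\mathbf h\|_1$ of $\langle\mathbf w,\mathbf h\rangle$, for all inputs.

For $\ell<L$, let $R'$ be any $d$ rows of $R$, and use them to approximate the rows of $\mathbf W^\ell$.

For $\ell=L$, choose distinct rows $k(i,\pm)\in R$ such that $U^D_{i,k(i,\pm)}$ is large and has sign $\pm$. This is possible because each choice has at least $n/20\ge2d$ options. Let $c_{i,\pm}$ be the magnitude of that weight. Use row $k(i,\pm)$ to approximate $\pm(\mathbf W^L\mathbf h)_i/c_{i,\pm}$, and keep only these two edges into output $i$. That output is then within $3\xi\|\mathbf h\|_1$ of $(\mathbf W^L\mathbf h)_i$.

**The error.** Each stage differs from the corresponding target layer by at most $3d\xi\|\mathbf h\|$ in Euclidean norm. The target layers are $1$-Lipschitz and fix the origin. So for $\|\mathbf x\|\le1$, the error $e_\ell$ after stage $\ell$ satisfies $e_\ell\le e_{\ell-1}+3d\xi(1+e_{\ell-1})$, with $e_0=0$. Therefore
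$$e_L\le(1+3d\xi)^L-1\le e^{\eta/2}-1<\eta .\qquad∎$$
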